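# The Exact Order of Stability of Empirical Risk Minimization over Donsker and Non-Donsker Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to universal constants, how large the set of almost-minimizers of empirical error can be. Let $\mathcal F$ be any Glivenko-Cantelli class of square-integrable functions and let the tolerance be $\delta n^{-1/2}$. As $n$ grows, the mean squared diameter of this set, in the worst case over deterministic penalties, has the order of
$$\Psi(\delta)=\inf_K\{\mathrm{dist}(\mathcal F,K)^2+\delta\,w(K)\},$$
where $K$ ranges over finite sets and $w$ is the Gaussian width. The diameter therefore scales like $\delta^{1/2}$ over Donsker classes, and like $\delta^{2/(p+2)}$ over classes with entropy $\epsilon^{-p}$, $p>2$. For bounded classes we also prove finite-sample inequalities. They give the exact rate for every bounded Donsker class at all tolerances between $1/n$ and $o(n^{-1/2})$, with no entropy or strong approximation assumption. For non-Donsker classes they give the exact exponent in a polynomial range of tolerances.

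**Keywords:** empirical risk minimization, empirical processes, stability, Gaussian width, non-Donsker classes

## 1. Introduction

Much of the theory of empirical risk minimization (ERM) concerns the expected error of the selected function. This paper concerns a different property: how far the selected function can move when the optimization is inexact or the training set is perturbed. Stability in this sense controls leave-one-out estimates (Devroye and Wagner, 1979) and is a source of generalization bounds (Bousquet and Elisseeff, 2002). The question is delicate when the expected error has several distant minimizers, since only the fluctuations of the sample can then separate them.

Caponnetto and Rakhlin (2006) proved that, over a Donsker class, the diameter of the set of almost-minimizers with tolerance $o(n^{-1/2})$ tends to zero in probability. They also obtained a rate under two further assumptions: covering numbers of order $\epsilon^{-V}$, and a Komlós-Major-Tusnády (KMT) approximation with rate $n^{-\alpha}$. At tolerance $n^{-1/2-a}$, their rate is $n^{-\gamma}$ for any $\gamma<\min(\alpha,a)/(3(2V+1))$. Rubinstein and Simma (2012) later studied stability rates for finite classes. Kur, Putterman and Rakhlin (2023) reached non-Donsker classes in the case of least squares over a convex set, where the objective has deterministic curvature.

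More is known when the objective is exactly Gaussian. Uniqueness of the maximizer (Kim and Pollard, 1990) was made quantitative by Block et al. (2022, 2024). The closest result to ours is due to Ota (2026). For a sample-continuous Gaussian process with any continuous drift, he bounds the mean squared diameter of the $\delta$-near-maximizers by $8\delta$ times the expected supremum of the centered process, and shows that the constant 8 is sharp. Through the central limit theorem, this gives an asymptotic upper bound for Donsker classes. The bound is infinite when the entropy is of order $\epsilon^{-p}$ with $p>2$. It also gives no finite-sample rate for the empirical process.

Our main result replaces the qualitative theorem of Caponnetto and Rakhlin by a two-sided estimate for each individual class. The governing quantity $\Psi$ balances the width of an approximating set against its approximation error. It never exceeds $\delta$ times the width of the class, and it remains informative when that width is infinite. The only assumption on the empirical process is the uniform law of large numbers, and the functions may be unbounded.

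The main device of the proofs is an auxiliary maximization over *pairs* of functions, designed so that its curvature dominates the squared diameter. We combine it with several classical tools:

- Gaussian integration by parts for a soft maximum (see Chatterjee, 2005) and the Gumbel representation of Gibbs weights;
- Le Cam's local changes of measure (see van der Vaart, 1998);
- exponential perturbations as in Kalai and Vempala (2005);
- summation over disjoint cells in place of a union bound, in the spirit of Nazarov (2003).

Conditioning on all but finitely many Gaussian directions already appears in Caponnetto and Rakhlin (2006) and Ota (2026).

Section 2 fixes the notation. Section 3 states the main result and derives it from three lemmas, and Section 4 applies it to perturbations of the training set. Section 5 contains the finite-sample rates, which Section 6 uses to compare expected errors. Section 7 summarizes the results and their limits. The longer proofs are in the appendices.

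## 2. Notation and Background Results

Let $S=(Z_1,\dots,Z_n)$ be an i.i.d. sample from $P$, with empirical measure $P_n$ and empirical process $\nu_n=\sqrt n(P_n-P)$. On $L_2(P)$ we use the covariance product $\langle f,f'\rangle=P(f-Pf)(f'-Pf')$ and its seminorm $\|\cdot\|$. Diameters and covering numbers $\mathcal N(\epsilon,\cdot)$ refer to this seminorm unless another is named. The Brownian bridge $\nu$ is the centered Gaussian process with covariance $\langle\cdot,\cdot\rangle$.

The class $\mathcal F\subset L_2(P)$ is nonempty. To ensure measurability it is countable, except where we say otherwise. The letters $c,C$ denote positive universal constants.

**Definition 1** *A penalty is a deterministic map $b:\mathcal F\to\mathbb R\cup\{+\infty\}$ such that $\inf_{\mathcal F}(Pf+b(f))$ is finite. For $\xi\ge0$ put*
$$\mathcal M^\xi_{S,b}=\Big\{f\in\mathcal F:\ P_nf+b(f)\le\inf_{f'\in\mathcal F}\big(P_nf'+b(f')\big)+\xi\Big\},\qquad D_n(\xi)=\sup_b\,\mathbb E\big(\mathrm{diam}\,\mathcal M^\xi_{S,b}\big)^2 .$$

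The empty set has diameter zero. Ordinary almost-ERM is the case $b=0$, for which we write $\mathcal M_S^\xi$. A general penalty amounts to passing to a subclass and adding a constant to each function. These operations preserve $\|\cdot\|$, $\nu_n$ and the Donsker property. Thus $D_n$ is the best bound that holds with no information about the expected errors.

**Definition 2** *Let $R_n(\mathcal F)=\mathbb E\sup_{\mathcal F}|P_nf-Pf|$ and $R_n^+(\mathcal F)=\mathbb E\sup_{\mathcal F}(Pf-P_nf)$. The class is $P$-Glivenko-Cantelli if $R_n(\mathcal F)\to0$. It is $P$-Donsker if $\nu_n$ converges weakly in $\ell^\infty(\mathcal F)$ to a tight version of $\nu$.*

For countable classes, $R_n(\mathcal F)\to0$ is equivalent to the usual almost sure formulation. Donsker classes are Glivenko-Cantelli and totally bounded. For these facts, and for symmetrization and chaining, see van der Vaart and Wellner (1996). If $\inf_{\mathcal F}Pf=-\infty$ for a Glivenko-Cantelli class, then $\mathcal M_S^\xi$ is almost surely empty, so the finiteness requirement in Definition 1 loses nothing.

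**Definition 3** *For a finite nonempty $K\subset L_2(P)$, let $w(K)=\mathbb E\max_K\nu$ and $\mathrm{dist}(\mathcal F,K)=\sup_{f\in\mathcal F}\min_{k\in K}\|f-k\|$. Let $w(\mathcal F)$ be the supremum of $w(K)$ over finite $K\subset\mathcal F$. For $\delta>0$ define*
$$\Psi(\delta)=\inf\big\{\mathrm{dist}(\mathcal F,K)^2+\delta\,w(K):\ K\subset L_2(P)\text{ finite and nonempty}\big\}\in[0,\infty].$$

We use the following standard inequalities (see Boucheron et al., 2013).

**Proposition 4 (Sudakov, Dudley)** *There is a universal $C_0$ such that $\log|T|\le C_0\,w(T)^2/\eta^2$ for every finite $\eta$-separated set $T$. Every finite $T$ satisfies $w(T)\le C\int_0^\infty\sqrt{\log\mathcal N(\epsilon,T)}\,d\epsilon$.*

**Proposition 5 (bounded differences)** *Let $V$ be a function of independent variables that changes by at most $a_i$ when the $i$-th variable is changed. Then $\mathbb Ee^{V-\mathbb EV}\le e^{\sum a_i^2/8}$, and $\Pr(V-\mathbb EV>t)\le e^{-2t^2/\sum a_i^2}$ for $t>0$.*

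## 3. Main Result

The function $\Psi$ describes the diameter from both sides.

**Theorem 6** *Let $\mathcal F\subset L_2(P)$ be a $P$-Glivenko-Cantelli class. For every $\delta>0$,*
$$c\,\Psi(\delta)\ \le\ \liminf_{n\to\infty}D_n\big(\delta n^{-1/2}\big)\ \le\ \limsup_{n\to\infty}D_n\big(\delta n^{-1/2}\big)\ \le\ 174\,\Psi(\delta).$$
*The same holds for every $P$-Donsker class, countable or not, with outer expectation in the definition of $D_n$.*

The proof rests on three lemmas, proved in Appendix A. The first is a Gaussian inequality involving only the width of an approximating set. For $\eta=0$ it is the inequality of Ota (2026) with a larger constant.

**Lemma 7** *Let $(t_j,\mu_j)$ be a countable family in $\mathbb R^d\times\mathbb R$ with $\sup_j\mu_j<\infty$. Suppose every $t_j$ is within distance $\eta$ of a finite set $K\subset\mathbb R^d$. Let $G$ be a standard Gaussian vector, $X_j=\langle G,t_j\rangle+\mu_j$, and $A_\delta=\{t_j:X_j\ge\sup_iX_i-\delta\}$. Then, for $\delta>0$,*
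$$\mathbb E(\mathrm{diam}\,A_\delta)^2\le16\eta^2+32e\,\delta\,\mathbb E\max_{k\in K}\langle G,k\rangle .$$

The second lemma makes finitely many directions of $\nu_n$ Gaussian and independent of the rest. The rest need not converge.

**Lemma 8** *Let $\mathcal F$ be a $P$-Glivenko-Cantelli class of centered functions, bounded in $\|\cdot\|$. Let $\Pi$ be the orthogonal projection onto a finite-dimensional space $\mathcal E$ of bounded centered functions, and put $\nu_n^\perp(f)=\nu_n(f-\Pi f)$. Let $G$ be a standard Gaussian vector in $\mathcal E$, independent of $S$. If the maps $\Phi_n:\ell^\infty(\mathcal F)\to\mathbb R$ are measurable functions of the coordinates, uniformly bounded and uniformly Lipschitz, then*
$$\mathbb E\Phi_n(\nu_n)-\mathbb E\Phi_n\big(\nu_n^\perp+\langle G,\Pi\,\cdot\rangle\big)\to0 .$$

The third lemma is a converse to the first.

**Lemma 9** *Let $\Delta(\delta)$ be the supremum, over finite $T\subset\mathcal F$ and $\mu:T\to\mathbb R$, of*
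$$\mathbb E\Big(\mathrm{diam}\big\{f\in T:\ \nu(f)+\mu(f)>\max_T(\nu+\mu)-\delta\big\}\Big)^2 .$$
*Then $\Psi(\delta)\le C\Delta(\delta)$.*

**Proof [Theorem 6]** For the upper bound we may assume $\Psi(\delta)<\infty$, so that $\mathcal F$ is bounded in $\|\cdot\|$. We center all functions and absorb their means in the penalty. Bounded functions are dense in $L_2(P)$, and both terms in Definition 3 are continuous in the points of $K$. It therefore suffices to consider a finite set $K$ of bounded centered functions.

Put $\eta=\mathrm{dist}(\mathcal F,K)$ and let $\Pi$ project onto the span of $K$. For every $f\in\mathcal F$ we have $\|f-\Pi f\|\le\eta$, and $\Pi f$ is within $\eta$ of $K$. Take any sequence of penalties $b_n$. For $x\in\ell^\infty(\mathcal F)$ define
$$r_x(f)=x(f)+\sqrt n\,b_n(f)-\inf_{\mathcal F}(x+\sqrt n\,b_n),\qquad \Phi_n(x)=\sup_{f,f'}\|\Pi(f-f')\|^2\,\chi(r_x(f))\,\chi(r_x(f')),$$
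where $\chi(u)=\min\{1,(2-u/\delta)_+\}$. The maps $\Phi_n$ are uniformly bounded and uniformly Lipschitz. By orthogonality,
$$\big(\mathrm{diam}\,\mathcal M_{S,b_n}^{\delta/\sqrt n}\big)^2\le\Phi_n(\nu_n)+4\eta^2 .$$

Apply Lemma 8 and condition on $S$. Then use Lemma 7 with the Gaussian vector $-G$, the tolerance $2\delta$, and the family $\big(\Pi f,\,-\nu_n^\perp(f)-\sqrt n\,b_n(f)\big)$ indexed by the functions with finite penalty. This gives
$$\limsup_n\mathbb E\big(\mathrm{diam}\,\mathcal M_{S,b_n}^{\delta/\sqrt n}\big)^2\le20\eta^2+64e\,\delta\,w(K)\le174\big(\eta^2+\delta\,w(K)\big).$$
Since $(b_n)$ and $K$ are arbitrary, the upper bound follows.

For an arbitrary Donsker class, weak convergence gives $\mathbb E^*\Phi_n(\nu_n)-\mathbb E\Phi_n(\nu)\to0$ (van der Vaart and Wellner, 1996, Section 1.12). The processes $\nu(\Pi f)$ and $\nu(f-\Pi f)$ are independent, so this replaces Lemma 8. Lemma 7 is then applied to a countable dense subset of the resulting family in $\mathbb R^d\times\mathbb R$, which leaves the value of $\Phi_n$ unchanged.

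For the lower bound, fix $T$ and $\mu$ as in Lemma 9. Let $b_n(f)=-Pf-\mu(f)/\sqrt n$ on $T$ and $b_n=+\infty$ elsewhere. Then $\mathcal M_{S,b_n}^{\delta/\sqrt n}$ contains
$$\big\{f\in T:\ -\nu_n(f)+\mu(f)>\max_T(-\nu_n+\mu)-\delta\big\}.$$
The squared diameter of this set is a bounded lower semicontinuous function of $(-\nu_n(f))_{f\in T}$. The multivariate central limit theorem yields $\liminf_nD_n(\delta/\sqrt n)\ge\Delta(\delta)$, and Lemma 9 completes the proof. ∎

The next corollary, also proved in Appendix A, evaluates $\Psi$ in the main cases.

**Corollary 10** *Under the assumptions of Theorem 6:*

1. *$D_n(\xi(n))\to0$ for every $\xi(n)=o(n^{-1/2})$ if and only if $\mathcal F$ is totally bounded.*
2. *$\Psi(\delta)\le\delta\,w(\mathcal F)$, and $\Psi(\delta)/\delta\to w(\mathcal F)\in[0,\infty]$ as $\delta\to0$.*
3. *If $\log\mathcal N(\epsilon,\mathcal F)\asymp\epsilon^{-p}$ as $\epsilon\to0$, with $p>2$, then $\Psi(\delta)\asymp\delta^{4/(p+2)}$ as $\delta\to0$.*

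The main theorem of Caponnetto and Rakhlin (2006) is contained in the first item. By the second, the squared diameter is $O(\delta)$ exactly when the Gaussian width is finite. The third gives the different exponent that appears beyond the Donsker range.

## 4. Stability of almost-ERM

From here to the end of Section 6, all functions in $\mathcal F$ take values in $[0,1]$. Theorem 6 bounds the effect of replacing on the order of $\sqrt n$ training points, even if the replacements are chosen after seeing the sample.

**Corollary 11** *Let $\mathcal F$ be $P$-Glivenko-Cantelli and suppose $\xi(n)+2m_n/n\le\delta n^{-1/2}$. Let $\mathcal U_n$ be the union of the sets $\mathcal M_{S'}^{\xi(n)}$ over all samples $S'$ of size $n$ that differ from $S$ in at most $m_n$ positions. Then*
$$\limsup_n\mathbb E^*(\mathrm{diam}\,\mathcal U_n)^2\le174\,\Psi(\delta).$$
*This also holds for the $L_2(P)$ and $L_1(P)$ diameters.*

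**Proof** Each empirical error changes by at most $m_n/n$, so $\mathcal U_n\subset\mathcal M_S^{\delta/\sqrt n}$ and Theorem 6 applies. For $f,f'$ in this set,
$$|P(f-f')|\le\delta n^{-1/2}+2\sup_{\mathcal F}|P_n-P|,$$
and the right side tends to zero in mean square. Finally, $\|h\|_{L_1}^2\le\|h\|_{L_2}^2=\|h\|^2+(Ph)^2$. ∎

## 5. Rates of Decay of $\mathrm{diam}\,\mathcal M_S^{\xi(n)}$

Theorem 6 keeps $\sqrt n\,\xi$ fixed. To let it vanish with $n$ we need finite-sample inequalities. The results of this section are proved in Appendix B. The first assumes nothing about the complexity of the class.

**Theorem 12** *For every $n$, every $\xi\ge1/n$ and every finite nonempty $K\subset\mathcal F$,*
$$e^{-4}\,n\xi\,\big(R_n^+(K)-\xi\log|K|\big)\ \le\ D_n(\xi)\ \le\ 144\,n\xi\,R_n^+(\mathcal F).$$
*Consequently, if $\mathcal F$ is $P$-Donsker and $1/n\le\xi(n)=o(n^{-1/2})$, then*
$$e^{-4}\,w(\mathcal F)\le\liminf_n\frac{D_n(\xi(n))}{\sqrt n\,\xi(n)}\le\limsup_n\frac{D_n(\xi(n))}{\sqrt n\,\xi(n)}\le144\,w(\mathcal F).$$

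At tolerance $n^{-1/2-a}$ with $0<a\le1/2$, the diameter thus decays like $n^{-a/2}$ in root mean square. This improves the exponent $\min(\alpha,a)/(3(2V+1))$ and removes both the entropy and the KMT assumption. In the worst case over penalties, no class of positive diameter does better.

For larger classes, $R_n^+(\mathcal F)$ should be replaced by the complexity of a net. The next theorem does this, up to a remainder, in the form of a quadratic growth property of the empirical error.

**Theorem 13** *Let $0<\eta\le1$ and let $K\subset\mathcal F$ be finite with $\mathrm{dist}(\mathcal F,K)\le\eta$. Let $1\le m\le n$ be an integer and put $H=\log(3m|K|)$. For every penalty $b$, with probability at least*
$$1-C\left(mR_n(K)+\frac{m^2}{n}+\frac{H}{\eta^2}\Big(R_m(\mathcal F)+\sqrt{H/m}\Big)\right),$$
*there is $k\in K$ such that, for all $f\in\mathcal F$,*
$$P_nf+b(f)-\inf_{\mathcal F}(P_n+b)\ \ge\ \frac m{2n}\big(\|f-k\|^2-4\eta^2\big).\tag{1}$$

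**Corollary 14** *Let $p>2$ and suppose $\log\mathcal N(\epsilon,\mathcal F,L_2(Q))\le A\epsilon^{-p}$ for all $\epsilon>0$ and all probability measures $Q$. Let $\xi(n)=n^{-1/2-a}$ with $0<a<1/(4p+6)$. Then, uniformly over penalties,*
$$\mathrm{diam}\,\mathcal M_{S,b}^{\xi(n)}=O_P\big(n^{-2a/(p+2)}\big).$$
*The exponent is optimal even without a penalty. For each $p>2$ there is a fixed pair $(\mathcal F,P)$ satisfying the assumption for which $\mathrm{diam}\,\mathcal M_S^{\xi(n)}\ge c\,n^{-2a/(p+2)}$ with probability at least $1/2$ for all large $n$.*

## 6. Expected Error Stability of almost-ERM

A rate for the diameter gives a rate, faster than $n^{-1/2}$, for differences of expected errors. We use the following local maximal inequality (Giné and Guillou, 2001, Proposition 2.1).

**Proposition 15** *Let $\mathcal G$ be a countable class of functions bounded by 1 in absolute value, with $\mathcal N(\epsilon,\mathcal G,L_2(Q))\le(A/\epsilon)^V$ for all $Q$ and $0<\epsilon<1$. If $\sup_{\mathcal G}\|h\|\le r\le1$, then*
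$$R_n(\mathcal G)\le C_{A,V}\Big(r\sqrt{\log(e/r)/n}+\log(e/r)/n\Big).$$

**Theorem 16** *If $\mathcal F$ is a VC-subgraph class and $\xi(n)=n^{-1/2-a}$ with $0<a\le1/2$, then*
$$\sup_{f,f'\in\mathcal M_S^{\xi(n)}}|P(f-f')|=O_P\big(n^{-1/2-a/2}\sqrt{\log n}\big).$$

**Proof** The class is Donsker. By Theorem 12, the diameter is at most $r=Bn^{-a/2}$ outside an event of probability $O(B^{-2})$. In that case the supremum in question is at most $\xi(n)+\sup_{\mathcal G}|P_n-P|$, where $\mathcal G=\{f-f':f,f'\in\mathcal F,\ \|f-f'\|\le r\}$. The covering numbers of $\mathcal G$ are polynomial, uniformly in $r$ and $Q$. Apply Proposition 15 and then take $B$ large. ∎

The corresponding result of Caponnetto and Rakhlin (2006) requires the KMT condition, and its gain over the exponent $1/2$ is less than $\min(\alpha,a)/(6(2V+1))$.

## 7. Conclusions

For every square-integrable Glivenko-Cantelli class, the functional $\Psi$ determines the asymptotic worst-case mean squared diameter of almost-minimizers up to universal constants. As a function of $\delta=\sqrt n\,\xi$, the diameter has exponent $1/2$ for classes of finite Gaussian width and exponent $2/(p+2)$ for entropy $\epsilon^{-p}$ with $p>2$.

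The results have two limits. First, the lower bounds in Theorems 6 and 12 concern the worst penalty, which may depend on $n$, and a particular problem can be more stable. Second, for non-Donsker classes we proved the exact rate at tolerance $n^{-1/2-a}$ only for $a<1/(4p+6)$. We do not know whether it persists up to $a=1/2$.

## Appendix A.

This appendix proves Lemmas 7, 8 and 9 and Corollary 10. We begin with three auxiliary lemmas, which are used again in Appendix B. The first describes the maximization over pairs.

**Lemma 17** *Let $(X_t)$ be real numbers with finite supremum and let $\kappa>0$. Suppose each ordered pair $(s,t)$ in some collection carries a weight $Y>0$ and a continuous function $\lambda:\mathbb R\to[1/4,3/4]$. Put*
$$u=\frac{X_s-X_t}{\kappa},\qquad\varphi_{s,t}=X_t+\kappa\int_0^u\lambda(r)\,dr+\kappa\log Y.\tag{2}$$
*If $\varphi_{s,t}\ge\sup\varphi-\epsilon\kappa$, then $Ye^{-|u|/4}\ge e^{-1-\epsilon}Y'$, where $Y'$ is the weight of any pair $(s',t')$ in the collection with $X_{s'},X_{t'}\ge\sup X-\kappa$.*

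**Proof** Considering the two signs of $u$ separately, every pair satisfies
$$\min(X_s,X_t)\le\varphi_{s,t}-\kappa\log Y\le\max(X_s,X_t)-\kappa|u|/4 .$$
Hence
$$\sup X-\kappa+\kappa\log Y'\le\varphi_{s',t'}\le\sup X-\kappa|u|/4+\kappa\log Y+\epsilon\kappa .$$
Rearranging gives the claim. ∎

The functions $\lambda$ will be built from the distribution function
$$\sigma(u)=\frac18\int_{-\infty}^ue^{-|r|/4}\,dr .$$

**Lemma 18** *For a countable class $\mathcal G\subset L_1(P)$, let $W_j(Q)=\mathbb E\sup_{\mathcal G}|\sum_{i\le j}(f(Y_i)-Qf)|$, where the $Y_i$ are i.i.d. with law $Q$. Then $W_j(Q)$ is nondecreasing and subadditive in $j$. If $Q\le2P$, then $W_j(Q)\le16\,W_j(P)$.*

**Proof** The first claims follow from Jensen's inequality and the triangle inequality. For the last, center the functions under $P$. Let $V_j(Q)=\mathbb E\sup_{\mathcal G}|\sum_{i\le j}\varepsilon_if(Y_i)|$, with independent random signs $\varepsilon_i$. Symmetrization gives $W_j(Q)\le2V_j(Q)$ and $V_{2j}(P)\le2W_{2j}(P)\le4W_j(P)$.

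The measure $P$ is the equal mixture of $Q$ and $2P-Q$. Among $2j$ draws from it, at least $j$ come from $Q$ with probability at least $1/2$. Averaging out the signs of the other draws gives $V_j(Q)\le2V_{2j}(P)$. Combining the three inequalities proves the lemma. ∎

**Lemma 19** *Let $T\subset L_2(P)$ be finite, $x\in\mathbb R^T$ and $\kappa>0$. Let $\rho$ be the probability vector with $\rho_t\propto e^{x_t/\kappa}$, and put $V(\rho)=\sum_t\rho_t\|t-\sum_s\rho_ss\|^2$. If the $\Gamma_t$ are independent standard Gumbel variables, then*
$$\mathbb E\Big(\mathrm{diam}\big\{t:\ x_t+\kappa\Gamma_t>\max_T(x+\kappa\Gamma)-\kappa\big\}\Big)^2\ge V(\rho).$$
*Moreover, $\sum_t\rho_tx_t\ge\max_Tx-\kappa\log|T|$.*

**Proof** The variables $\omega_t=e^{-\Gamma_t}/\rho_t$ are independent exponentials with rates $\rho_t$, and $x_t+\kappa\Gamma_t=\text{const}-\kappa\log\omega_t$. For $s\ne t$, consider the event that $\omega_s$ is the smallest, $\omega_t$ is the second smallest, and $\omega_t<e\,\omega_s$. Its probability is
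$$\rho_s\rho_t\int_0^\infty\!\!\int_{v/e}^ve^{-\rho_su-(1-\rho_s)v}\,du\,dv\ \ge\ (1-e^{-1})\rho_s\rho_t .$$
These events are disjoint, and on each of them the diameter is at least $\|s-t\|$. The first claim follows because $\sum_{s,t}\rho_s\rho_t\|s-t\|^2=2V(\rho)$ and $2(1-e^{-1})>1$.

For the second claim, $\sum_t\rho_tx_t$ equals $\kappa\log\sum_te^{x_t/\kappa}$ minus $\kappa$ times the entropy of $\rho$. ∎

The idea of the next proof is to integrate by parts the *projection* onto $\mathrm{conv}\,K$ of the gradient of the pair maximum. One side of the resulting identity involves only the width of $K$. We choose $\lambda$ separately for each pair so that the curvature on the other side survives the projection.

**Proof [Lemma 7]** A $\delta$-near-maximizer of the whole family is also one for any finite subfamily containing it. By Fatou's lemma we may therefore assume the family is finite. Keeping only the largest $\mu_j$ for each point, we index it by a finite set $T\subset\mathbb R^d$. We may assume $|T|\ge2$.

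*Step 1: a smooth projection.* The Euclidean projection $\pi_0$ onto $\mathrm{conv}\,K$ is 1-Lipschitz, and it is the gradient of the convex function $\frac12(|v|^2-\mathrm{dist}(v,\mathrm{conv}\,K)^2)$. For $\tau>0$ set
$$\pi(v)=\mathbb E\,\pi_0(v+\tau G)+\tau v .$$
This map is smooth. Its Jacobian $J(v)$ is symmetric, with $\tau I\preceq J(v)\preceq(1+\tau)I$. Every $v\in\mathrm{conv}\,T$ is within $\eta$ of $\mathrm{conv}\,K$. Hence, for such $v$ and all $z\in\mathbb R^d$,
$$|\pi(v)-v|\le\eta_\tau:=\eta+\tau\big(\sqrt d+\max_T|t|\big),\qquad\langle z,\pi(v)\rangle\le\max_K\langle z,k\rangle+\tau\max_T\langle z,t\rangle.\tag{3}$$

*Step 2: the pair functions.* For distinct $s,t\in T$ let $y(q)=\langle s-t,\pi(t+q(s-t))\rangle$. Then $y'\ge\tau|s-t|^2>0$. Give the pair the weight $Y=y(3/4)-y(1/4)>0$. By (3),
$$Y\ge\tfrac12|s-t|^2-2\eta_\tau|s-t|\ge\tfrac14|s-t|^2-4\eta_\tau^2.\tag{4}$$
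Define $\lambda:\mathbb R\to(1/4,3/4)$ by
$$y(\lambda(u))=y(1/4)+Y\sigma(u).$$
This function is increasing and continuously differentiable, with bounded derivative.

Let $\varphi_{s,t}$ be given by (2) with $\kappa=\delta$, and regard it as a function of $G$. It is convex, with
$$\nabla\varphi_{s,t}=t+\lambda(u)(s-t),\qquad\nabla^2\varphi_{s,t}=\delta^{-1}\lambda'(u)(s-t)(s-t)^\top .$$
Consequently,
$$\mathrm{tr}\big(J(\nabla\varphi_{s,t})\nabla^2\varphi_{s,t}\big)=\frac{y'(\lambda(u))\lambda'(u)}{\delta}=\frac{Ye^{-|u|/4}}{8\delta}.$$
By Lemma 17 and (4), every pair attaining $U=\max_{s\ne t}\varphi_{s,t}$ satisfies
$$\mathrm{tr}\big(J(\nabla\varphi_{s,t})\nabla^2\varphi_{s,t}\big)\ge\frac{(\mathrm{diam}\,A_\delta)^2-16\eta_\tau^2}{32e\,\delta}.\tag{5}$$
When $A_\delta$ is a single point, (5) holds because its right side is negative.

*Step 3: integration by parts.* Let $U_\beta=\beta^{-1}\log\sum_{s\ne t}e^{\beta\varphi_{s,t}}$, with normalized weights $\rho_{s,t}\propto e^{\beta\varphi_{s,t}}$. Then $\nabla U_\beta=\sum\rho_{s,t}\nabla\varphi_{s,t}\in\mathrm{conv}\,T$. The Hessian of $U_\beta$ is bounded, and it exceeds $\sum\rho_{s,t}\nabla^2\varphi_{s,t}$ by $\beta$ times a covariance matrix. Gaussian integration by parts and (3) give
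$$\begin{aligned}\mathbb E\sum\rho_{s,t}\,\mathrm{tr}\big(J(\nabla U_\beta)\nabla^2\varphi_{s,t}\big)&\le\mathbb E\,\mathrm{tr}\big(J(\nabla U_\beta)\nabla^2U_\beta\big)=\mathbb E\langle G,\pi(\nabla U_\beta)\rangle\\&\le\mathbb E\max_K\langle G,k\rangle+\tau\,\mathbb E\max_T\langle G,t\rangle .\end{aligned}$$

The convex function $U$ is differentiable almost everywhere, and at such a point all maximizing pairs have gradient $\nabla U$. As $\beta\to\infty$ the weights concentrate on these pairs, so $\nabla U_\beta\to\nabla U$. The integrand on the left is nonnegative, and its lower limit is almost surely at least the right side of (5). Apply Fatou's lemma and then let $\tau\to0$. ∎

**Proof [Lemma 8]** Fix an orthonormal basis $(e_j)$ of $\mathcal E$ and put $G_n=\sum_j\nu_n(e_j)e_j$, so that $\nu_n=\nu_n^\perp+\langle G_n,\Pi\,\cdot\rangle$. The class $\mathcal G=\{f-\Pi f:f\in\mathcal F\}$ is Glivenko-Cantelli, because $\Pi\mathcal F$ is a bounded subset of $\mathcal E$.

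Fix $h\in\mathcal E$ and $B>\|h\|_\infty$, and let $Q=(1+h/B)P$. For $n>B^2$, replace each $Z_i$, independently with probability $B/\sqrt n$, by a draw from $Q$. With respect to $P^n$, the new sample has density
$$L_n=\prod_{i=1}^n\big(1+h(Z_i)/\sqrt n\big).$$
Every function of $\mathcal G$ has mean zero under both $P$ and $Q$. Let $N$ be the number of replacements. By Lemma 18, the expected change of $\nu_n^\perp$ in supremum norm is at most $17n^{-1/2}\,\mathbb EW_N(P)$. This tends to zero, since $W_j(P)=o(j)$ and $\mathbb EN=B\sqrt n$. Hence, for measurable, uniformly bounded and uniformly Lipschitz $\phi_n$,
$$\mathbb E\big[\phi_n(\nu_n^\perp)(L_n-1)\big]\to0.\tag{6}$$

A Taylor expansion gives $\log L_n=\langle h,G_n\rangle-\|h\|^2/2+o_P(1)$. Both $L_n$ and $e^{\langle h,G_n\rangle}$ are bounded in $L_2$, so (6) remains true with $\exp(\langle h,G_n\rangle-\|h\|^2/2)$ in place of $L_n$.

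Suppose first that $1\le\phi_n\le2$. Under the probability measure with density proportional to $\phi_n(\nu_n^\perp)$, the Laplace transform of $G_n$ then converges everywhere to that of $G$. This implies convergence in law, so for every cube $I\subset\mathcal E$,
$$\mathbb E\big[\phi_n(\nu_n^\perp)\mathbf 1\{G_n\in I\}\big]-\mathbb E\phi_n(\nu_n^\perp)\Pr(G\in I)\to0.\tag{7}$$
By linearity, (7) holds without the restriction $1\le\phi_n\le2$.

Cover a ball of radius $r$ by finitely many disjoint cubes $I$ of diameter $\epsilon$, with centers $z_I$. Apply (7) to $\phi_n(x)=\Phi_n(x+\langle z_I,\Pi\,\cdot\rangle)$ and sum over $I$. The upper limit of the absolute difference in the lemma is then $O(\epsilon)+O(\Pr(\|G\|\ge r))$. Let $\epsilon\to0$ and $r\to\infty$. ∎

**Proof [Lemma 9]** Write $\Delta=\Delta(\delta)$, which we may assume finite, and $D=\mathrm{diam}\,\mathcal F$. Two functions at distance $r$, with $\mu=0$, give
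$$\Delta\ge r^2\Pr(r|N(0,1)|<\delta)\ge\tfrac12\min(r^2,\delta r).$$
If $D\le\delta$, a singleton $K$ gives $\Psi(\delta)\le D^2\le2\Delta$. We may therefore assume $D>\delta$, in which case $0<\delta D\le2\Delta$.

Let $T\subset\mathcal F$ be finite. Apply Lemma 19 with $x=\nu$, $\kappa=\delta$ and $\Gamma$ independent of $\nu$. Conditioning on $\Gamma$ shows that $\Delta\ge\mathbb EV(\rho)$. Gaussian integration by parts gives $\mathbb EV(\rho)=\delta\,\mathbb E\sum_t\rho_t\nu(t)$. The second claim of Lemma 19 now yields
$$\delta\,w(T)\le\Delta+\delta^2\log|T| .$$
Put $\eta^2=16C_0\Delta$. If $T$ is $\eta$-separated, Proposition 4 turns this into
$$\delta\,w(T)\le\Delta+\frac{(\delta\,w(T))^2}{16\Delta}.\tag{8}$$

We show by induction on $|T|$ that $\delta\,w(T)\le2\Delta$ for every finite $\eta$-separated $T\subset\mathcal F$. Singletons have width zero. Adding a point increases the width by at most $D$, so the induction hypothesis gives $\delta\,w(T)\le4\Delta$. Inequality (8) improves this to $2\Delta$.

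By Proposition 4 the cardinalities of these sets are bounded. A set $K$ of largest cardinality satisfies $\mathrm{dist}(\mathcal F,K)\le\eta$. Hence $\Psi(\delta)\le(16C_0+2)\Delta$. ∎

**Proof [Corollary 10]**

1. We have $\Psi(0+)=\inf_K\mathrm{dist}(\mathcal F,K)^2$, which vanishes exactly when $\mathcal F$ is totally bounded. If it vanishes, use the upper bound of Theorem 6 and the monotonicity of $D_n$. If it does not, the lower bound with $\delta=1/j$ and a diagonal choice of $j=j(n)\to\infty$ give a sequence $\xi(n)=o(n^{-1/2})$ with $\liminf_nD_n(\xi(n))>0$.

2. If $w(\mathcal F)<\infty$, then $\mathcal F$ is totally bounded by Proposition 4, and arbitrarily fine nets give $\Psi(\delta)\le\delta\,w(\mathcal F)$. Conversely, $w(T)\le w(K)+|T|\,\mathrm{dist}(\mathcal F,K)$ for every finite $T\subset\mathcal F$. Minimizing over the value of the distance gives $\Psi(\delta)\ge\delta\,w(T)-\delta^2|T|^2/4$. Divide by $\delta$, let $\delta\to0$, and take the supremum over $T$.

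3. Put $\eta=\delta^{2/(p+2)}$, so that $\delta\eta^{1-p/2}=\eta^2$. By Dudley's bound, a minimal $\eta$-net has width $O(\eta^{1-p/2})$. Conversely, any $K$ with $\mathrm{dist}(\mathcal F,K)\le\eta$ contains a $2\eta$-separated set of at least $\mathcal N(4\eta,\mathcal F)$ points. By Sudakov's bound its width is at least of order $\eta^{1-p/2}$. Every other $K$ has $\mathrm{dist}(\mathcal F,K)^2>\eta^2$. ∎

## Appendix B.

This appendix proves the results of Section 5. For a fixed penalty $b$ we discard the functions with $b(f)=\infty$ and write $L_S(f)=n(P_nf+b(f))$.

**Proof [Theorem 12]** Put $\kappa=n\xi\ge1$.

*Upper bound.* Fix $b$. Use (2) with $X_f=-L_S(f)$ and $\lambda=1/4+\sigma/2$, over all pairs of positive weight $Y=\|f-f'\|^2$. If there is no such pair, the diameter is zero. Otherwise $U(S)=\sup\varphi_{f,f'}$ is a bounded function of the sample. Let $(f,f')$ be the first pair, in a fixed enumeration, with $\varphi_{f,f'}\ge U(S)-\epsilon\kappa$. By Lemma 17,
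$$\|f-f'\|^2e^{-|u|/4}\ge e^{-1-\epsilon}\big(\mathrm{diam}\,\mathcal M_{S,b}^\xi\big)^2.\tag{9}$$

Let $S^i$ be the sample with $Z_i$ replaced by an independent copy $Z'$. For the pair just chosen, this replacement changes $u$ by
$$h=\frac{(f-f')(Z_i)-(f-f')(Z')}{\kappa},\qquad|h|\le2,\qquad\mathbb E_{Z'}h^2\ge\frac{\|f-f'\|^2}{\kappa^2}.$$
Between $u$ and $u+h$ we have $\lambda'\ge e^{-1/2}e^{-|u|/4}/16$. With $v=\lambda(u)f+(1-\lambda(u))f'$, Taylor's formula gives
$$U(S^i)-U(S)\ge-\epsilon\kappa+v(Z_i)-v(Z')+\frac{\kappa h^2}{32}\,e^{-1/2}e^{-|u|/4}.$$
The left side has mean zero. Average over $i$, take expectations and use (9):
$$\frac{e^{-3/2-\epsilon}}{32\kappa}\,\mathbb E\big(\mathrm{diam}\,\mathcal M_{S,b}^\xi\big)^2\le\epsilon\kappa+\mathbb E(Pv-P_nv)\le\epsilon\kappa+R_n^+(\mathcal F).$$
Let $\epsilon\to0$ and note that $32e^{3/2}<144$.

*Lower bound.* For $f\in K$ put $t_f=f-Pf$ and $x_f=-\sum_it_f(Z_i)$. Take $b(f)=-Pf-\xi\Gamma_f$ on $K$, with independent Gumbel variables $\Gamma_f$, and $b=\infty$ elsewhere. Then $-L_S(f)=x_f+\kappa\Gamma_f$. Conditioning on $\Gamma$ and using Lemma 19, we get $D_n(\xi)\ge\mathbb EV(\rho)$, where $\rho_f\propto e^{x_f/\kappa}$.

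For $0\le s\le1/\kappa$ let
$$\rho^s_f\propto\exp\Big(-s\,t_f(Z_1)-\kappa^{-1}\sum_{i\ge2}t_f(Z_i)\Big).$$
Then $\rho^{1/\kappa}=\rho$, and $\rho^0$ is independent of $Z_1$. Any two of these probability vectors have ratio at most $e^2$, so variances computed under them differ by at most that factor. The derivative of $\sum_f\rho^s_ft_f(Z_1)$ in $s$ is $-\mathrm{Var}_{f\sim\rho^s}\,t_f(Z_1)$, and the sum has mean zero at $s=0$. By exchangeability,
$$\frac1n\,\mathbb E\sum_f\rho_fx_f=\mathbb E\int_0^{1/\kappa}\mathrm{Var}_{f\sim\rho^s}\,t_f(Z_1)\,ds\le\frac{e^2}\kappa\,\mathbb EV(\rho^0)\le\frac{e^4}\kappa\,\mathbb EV(\rho).$$
By Lemma 19 the left side is at least $R_n^+(K)-\xi\log|K|$.

*Donsker classes.* The variable $\sup_{\mathcal F}(-\nu_n)$ converges in law to $\sup_{\mathcal F}\nu$. By Proposition 5 it is sub-Gaussian about its mean, uniformly in $n$. Together these facts give uniform integrability, so $\sqrt nR_n^+(\mathcal F)\to w(\mathcal F)$. Likewise $\sqrt nR_n^+(K)\to w(K)$. Divide the two inequalities by $\sqrt n\,\xi(n)$, let $n\to\infty$, and take the supremum over $K$. ∎

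For the next proof, we tilt the sample in favor of each $k\in K$ in turn. With high probability, at least one tilted sample has quadratic growth around its own $k$. The corresponding events are almost disjoint, so the tilts can be undone with no factor $|K|$.

**Proof [Theorem 13]** Put
$$\zeta=34mR_m(\mathcal F)+4\sqrt{mH},\qquad\gamma=\frac{\eta^2}H,\qquad\theta=\frac{4\zeta}{m\gamma}.$$
For $C$ large enough the theorem is trivial unless $\theta\le1/2$ and $mR_n(K)+m^2/n\le1$, so we assume both. Since $H\ge1\ge\eta$, it follows that $2\sqrt{mH}\le m$, $\ 3\zeta\le m\eta^2/2$ and $2/m\le\theta$.

*Step 1: tilted samples.* For $k\in K$ let $Q_k=(1-k+Pk)P$. Then $Q_k\le2P$ and $Q_kf=Pf-\langle k,f\rangle$. Let $I$ contain each index independently with probability $m/n$. Form $S^k$ by replacing the $Z_i$, $i\in I$, with independent draws $Y_i^k$ from $Q_k$. The density of $S^k$ with respect to $P^n$ is
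$$\prod_i\Big(1-\frac mn\big(k(Z_i)-Pk\big)\Big)\le\Lambda(S):=\exp\Big(m\max_{k'\in K}|P_nk'-Pk'|\Big).$$
We have $\Lambda\ge1$, and Proposition 5 gives $\mathbb E\Lambda\le\exp(mR_n(K)+m^2/(8n))$. Furthermore,
$$L_{S^k}(f)-L_S(f)+m\langle k,f\rangle=\sum_{i\in I}\big(f(Y_i^k)-Q_kf-f(Z_i)+Pf\big)+(m-|I|)\langle k,f\rangle .$$

By Chernoff's bound, $\big||I|-m\big|\le2\sqrt{mH}$ except with probability $2e^{-H}$. Given such an $I$, we have $|I|\le2m$. By Lemma 18, the supremum over $f$ of the absolute value of the sum has mean at most $34mR_m(\mathcal F)$. By Proposition 5 it exceeds its mean by $\sqrt{2mH}$ with probability at most $e^{-H}$. Thus, except with probability $(|K|+2)e^{-H}\le1/m$,
$$|L_{S^k}(f)-L_S(f)+m\langle k,f\rangle|\le\zeta\quad\text{for all }k\in K,\ f\in\mathcal F.\tag{10}$$

*Step 2: one tilted sample has growth.* Let $\omega=(\omega_k)_{k\in K}$ be independent standard exponential variables, independent of everything else. Put
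$$\ell_k(f)=\langle k,f\rangle-\tfrac12\|k\|^2+\gamma\omega_k,\qquad\psi=\max_k\ell_k .$$
Let $B_k$ be the set of pairs $(S,\omega)$ such that
$$L_S(f)-\inf L_S\ge m\big(\psi(f)-\ell_k(f)\big)-3\zeta\quad\text{for all }f.$$
Choose $f_0$ minimizing $L_S-m\psi$ to within $\zeta$, and choose $k$ with $\ell_k(f_0)=\psi(f_0)$. If (10) holds, then for every $f$,
$$L_{S^k}(f)-L_{S^k}(f_0)\ge(L_S-m\ell_k)(f)-(L_S-m\ell_k)(f_0)-2\zeta\ge m\big(\psi(f)-\ell_k(f)\big)-3\zeta .$$
Thus (10) implies that $(S^k,\omega)\in B_k$ for some $k$.

*Step 3: the events are almost disjoint.* Fix $S$, and choose $f_S$, independently of $\omega$, with $L_S(f_S)\le\inf L_S+\zeta$. On $B_k$ we have $\ell_k(f_S)\ge\psi(f_S)-\theta\gamma$. For every real $x$,
$$\Pr(\omega_k\ge x-\theta)\le e^\theta\Pr(\omega_k\ge x).$$
Conditioning on the other coordinates of $\omega$, and noting that ties have probability zero, we obtain
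$$\sum_k\Pr\big((S,\omega)\in B_k\mid S\big)\le e^\theta\sum_k\Pr\big(\ell_k(f_S)=\psi(f_S)\mid S\big)=e^\theta.\tag{11}$$

*Step 4: undoing the tilts.* The event $\Omega=\{\max_k\omega_k\le H\}$ has probability at least $1-1/m$. On it, comparing $k$ with a point of $K$ nearest to $f$ gives
$$\psi(f)-\ell_k(f)\ge\tfrac12\big(\|f-k\|^2-\eta^2\big)-\eta^2 .$$
Since $3\zeta\le m\eta^2/2$, the events $B_k$ and $\Omega$ together imply (1) for all $f$. Let $E$ be the set of samples for which the conclusion of the theorem holds. Steps 1 and 2 and inequality (11) give
$$1-\frac2m\le\sum_k\Pr\big((S^k,\omega)\in B_k,\ \Omega\big)\le\mathbb E\Big[\Lambda\mathbf 1_E\sum_k\mathbf 1_{B_k}\Big]\le e^\theta\,\mathbb E[\Lambda\mathbf 1_E].$$
Finally, since $\Lambda\ge1$,
$$\Pr(E^c)\le\mathbb E\Lambda-\mathbb E[\Lambda\mathbf 1_E]\le e^{mR_n(K)+m^2/(8n)}-1+2\theta .$$
This is the stated bound. ∎

**Proof [Corollary 14]** Implied constants in this proof may depend on $A$, $p$ and $a$.

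*Upper bound.* Let $\eta=n^{-2a/(p+2)}$, and let $K\subset\mathcal F$ be an $\eta$-net with $\log|K|\lesssim\eta^{-p}$. Symmetrization and the truncated entropy integral give
$$R_m(\mathcal F)\lesssim\inf_{0<r\le1}\Big(r+m^{-1/2}\int_r^1s^{-p/2}\,ds\Big)\lesssim m^{-1/p}.$$
Chaining $K$ along dyadic nets, with Bernstein's inequality at each level, gives
$$R_n(K)\lesssim\sum_{j\ge0:\ 2^{-j}\ge\eta/2}\Big(2^{-j}\sqrt{2^{jp}/n}+2^{jp}/n\Big)\lesssim\frac{\eta^{1-p/2}}{\sqrt n}+\frac{\eta^{-p}}n .$$

Fix $\epsilon\in(0,1)$ and take $m=\lceil\epsilon\,n\xi(n)/\eta^2\rceil=\lceil\epsilon\sqrt n\,\eta^{p/2-1}\rceil$. Then $\epsilon n^{1/2-a}\le m=o(\sqrt n)$ and $mR_n(K)\lesssim\epsilon+o(1)$. Also $H\le H/\eta^2\lesssim n^{2a}$. For fixed $\epsilon$, the last term in the probability bound of Theorem 13 is therefore
$$O\big(n^{2a-(1/2-a)/p}+n^{7a/2-1/4}\big),$$
which tends to zero when $a<1/(4p+6)$. By (1), with probability $1-O(\epsilon)-o(1)$ all almost-minimizers lie within $\eta\sqrt{4+2/\epsilon}$ of one point of $K$.

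*Lower bound.* Let $Z=(z_{j,l})$ have independent Bernoulli$(1/2)$ coordinates, where $j\ge1$ and $1\le l\le N_j=\lceil\exp(2^{jp})\rceil$. Let $\mathcal F$ consist of the functions
$$\sum_{j\ge1}2^{-j}z_{j,l_j},\qquad l_j=1\text{ for all but finitely many }j.$$
The first $j$ indices determine a function to within $2^{-j}$ in supremum norm, so the entropy assumption holds.

The empirical error is minimized separately at each level. Let $d_j$ be the gap between the two smallest of the counts $nP_nz_{j,l}$, $l\le N_j$. If $2^{-j}d_j<n\xi(n)$, there are two almost-minimizers that differ only at level $j$, and the diameter is at least $2^{-j}/\sqrt2$.

Take the smallest $j$ with $6\cdot2^{-j(1+p/2)}<n^{-a}$, so that $2^{-j}\ge c\,n^{-2a/(p+2)}$. Put $h=2^{jp}$. Then $h\to\infty$ and $h=o(n^{1/3})$. It suffices to show that $d_j\le6\sqrt{n/h}$ with probability at least $2/3-o(1)$.

By symmetry we may consider the two largest of $N_j$ independent copies of $B\sim\mathrm{Bin}(n,1/2)$. The binomial moderate deviation estimate gives
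$$\Pr\big(B\ge n/2+\sqrt{nh}/2\big)=e^{-(1+o(1))h/2}.$$
Since $N_j\ge e^h$, the second largest count $y$ is at least $n/2+\sqrt{nh}/2$ with probability tending to one. For integers $x\le n$ at or above that level,
$$\frac{\Pr(B=x+1)}{\Pr(B=x)}=\frac{n-x}{x+1}\le1-\sqrt{h/n}.$$
Condition on the index of the largest count, breaking ties by order, and on all the other counts. The largest count is then distributed as $B$ given $B\ge y$, or as $B$ given $B\ge y+1$. Comparison with a geometric law bounds the conditional mean of the gap by $1+\sqrt{n/h}\le2\sqrt{n/h}$. Markov's inequality completes the proof. ∎
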